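# Near-Optimal Motion Planning under Differential Constraints: the Size of Exact and Markov Roadmaps for Systems with Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steering-based planners for systems with drift join samples by exact trajectories. Their guarantees are governed by an effective dimension $\tilde D=\sum_i w_i$, where $w_i$ is the length of the Lie bracket needed to move in the $i$th of $n$ directions. For linear systems, $\tilde D$ is quadratic in the controllability indices. We show that this growth is inherent in exact roadmaps, and that it can be avoided.

We consider smooth control-affine systems with a frame adapted to their brackets. The benchmark is the best trajectory of bounded control and duration that has clearance $\delta$ in the state space. For fixed $\varepsilon$, our deterministic planner returns an exactly feasible trajectory within $\varepsilon$ of the benchmark cost in $O(\delta^{-(n+1+\kappa)}\log(1/\delta))$ operations, where flow evaluations and local inversions have unit cost and $\kappa=\sum_{w_i>1}1/(2w_i-1)$. For controllable linear systems with $m$ independent inputs, $\kappa\le\frac m2\ln\frac nm$.

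We also prove two lower bounds, for bracket-generating systems with constant bracket ranks that cannot stop at the initial state. Obstacle-independent roadmaps with exact edges need $\delta^{-(\tilde D-\max_iw_i+1)+o(1)}$ vertices. Among obstacle-independent Markov decision approximations with a uniform time step and bounded controls, the exponent $n+1+\kappa$ is optimal for each such system.

## I. Introduction

A planner for a robot with momentum must find a control that avoids obstacles, preferably at nearly minimal cost. Asymptotic optimality [3] guarantees that this eventually happens. The quantitative question is how much work is needed when good trajectories pass within distance $\delta$ of the obstacles. Without differential constraints, probabilistic roadmaps need $\Theta(\delta^{-n})$ samples in dimension $n$ [13].

With drift, the known bounds are much worse. Schmerling, Janson and Pavone [1], following Webb and van den Berg [4], studied linear affine dynamics with a time/energy cost. They showed that the eigenvalues of the controllability Gramian have orders $t^{2w_i-1}$, where a chain with controllability index $\nu_k$ contributes the weights $1,\dots,\nu_k$. Their algorithm DFMT\* reaches resolution $\delta$ with about $\delta^{-\tilde D}\log(1/\delta)$ samples, where
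$$\tilde D=\sum_i w_i=\sum_k \nu_k(\nu_k+1)/2 .$$
They asked for a theory of nonlinear drift systems that would unify this analysis with the driftless one [2]. Later work treated deterministic sampling [5] and differentially flat systems [6]. Lattices of exact trajectories go back to [7].

Other planners propagate controls forward and prune nearby states [8], [9]. Deshpande and How [10] recently gave finite-sample guarantees of this kind for flat systems. Their size bound is polynomial in the horizon but exponential in the inverse resolution. Rounding the state at each of $1/\delta$ steps gives polynomial bounds: cells of width $h$ accumulate an error $h/\delta$, which calls for $\delta^{-2n}$ cells. Markov chain and semi-Lagrangian schemes [11], [12] round without bias and accumulate only $h/\sqrt\delta$, which calls for $\delta^{-3n/2}$ points per time step. Lower bounds are known for geometric roadmaps [13] and for abstractions of autonomous systems [14]. We know of no published lower bound on roadmap size that reflects the bracket structure of a drift system.

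*Statement of Contributions:* Let $\nu=\max_i w_i$ and
$$\kappa=\sum_{i:\,w_i>1}\frac1{2w_i-1}.$$
Whereas $\tilde D$ grows with the Gramian exponents, $\kappa$ sums their reciprocals. We compete with $\delta$-clear trajectories of bounded control and duration, under the assumptions of Section II, and prove three results.

1. For smooth control-affine systems with a weighted frame, a deterministic planner finds a feasible, near-optimal trajectory in $O(\delta^{-(n+1+\kappa)}\log(1/\delta))$ unit-cost operations. It needs no optimal steering routine (Theorem V.1).
2. Suppose also that brackets generate the frame and that the system cannot stop at its initial state. Then an obstacle-independent roadmap with exact edges needs $\delta^{-(\tilde D-\nu+1)+o(1)}$ vertices, whatever its sampler, radius and steering function (Theorem VI.4).
3. Under the same assumptions, the smallest valid Markov roadmap, as defined in Section II, has $\delta^{-(n+1+\kappa)+o(1)}$ nodes (Theorem VI.5).

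For a single-input linear system, the exponent falls from about $n^2/2$ to $n+\frac12\ln n+O(1)$. The table lists exponents of $1/\delta$. The advantage over exact roadmaps appears at higher order, and we claim none for a double integrator in three or fewer dimensions.

| System | $n$ | DFMT\* | Exact roadmaps, at least | Isotropic unbiased grid | This paper |
|---|---|---|---|---|---|
| Acceleration control, 3 axes | 6 | 9 | 8 | 10 | 8 |
| Jerk control, 3 axes | 9 | 18 | 16 | 14.5 | 11.6 |
| Snap control, 3 axes | 12 | 30 | 27 | 19 | 15.03 |
| One chain of 10 integrators | 10 | 55 | 46 | 16 | 12.13 |

The exponent has a short explanation. In local coordinates carried along by the drift, a coordinate of weight $w$ moves only $\tau^w$ in time $\tau$. If it is stored with spacing $h=\tau^w$ and rounded without bias, it gains variance $h^2/\tau$ per unit time. Setting this equal to $\delta^2$ gives $h=\delta^{1+1/(2w-1)}$.

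Several ingredients are borrowed. Unbiased rounding comes from [11]. The local geometry is that of [15], [16], and coordinates adapted to a drift appear in [17]. We remove randomness with a pessimistic estimator [18]. Our use of conditional means in the last lower bound resembles streaming arguments such as [19].

*Organization:* Section II states the problem and Section III collects local estimates. Section IV constructs the roadmap, and Section V turns it into a planner. Section VI proves the lower bounds. Section VII discusses their scope.

## II. Problem Formulation

Let $\mathcal M\subset\mathbb R^n$ be compact and $1\le m<n$. The system $\Sigma$ and its cost are
$$\dot x=f(x)+g(x)u,\qquad c[\pi]=\int_0^T(1+u^{\mathsf T}Ru)\,dt, \tag{1}$$
where $g$ has columns $g_1,\dots,g_m$ and $R$ is positive definite. A trajectory is *feasible* if it starts at $x_{\rm init}$, stays in $\mathcal M_{\rm free}\subset\mathcal M$, and ends in $\mathcal M_{\rm goal}\subset\mathcal M_{\rm free}$.

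Fix $\bar u,\bar T>0$. Let $\Pi_\delta$ consist of the trajectories from $x_{\rm init}$ with $\|u\|\le\bar u$ and $T\le\bar T$ for which the $\delta$-ball about each state lies in $\mathcal M_{\rm free}$ and the $\delta$-ball about the final state lies in $\mathcal M_{\rm goal}$. Let $c_\delta$ be the infimum of their costs. Each of these costs is at most $\bar c=\bar T(1+\|R\|\bar u^2)$.

> **Planning problem:** Given $\delta$ and $\varepsilon$ with $\Pi_\delta\ne\emptyset$, find a feasible trajectory of cost at most $c_\delta+\varepsilon$.

*Assumptions on system ($A_\Sigma$):* The fields are smooth on an open set $\Omega\supset\mathcal M$ and admit a *weighted frame*. This is a smooth frame $Y_1,\dots,Y_n$ with $Y_l=g_l$ for $l\le m$, together with integers $1=w_1=\dots=w_m<w_{m+1}\le\dots\le w_n=\nu$. Writing $Y_0=f$ and $w_0=1$, we require
$$[Y_i,Y_j]\in\operatorname{span}\{Y_k:\ k\ge1,\ w_k\le w_i+w_j\},\qquad 0\le i,j\le n. \tag{2}$$

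*Additional assumptions for the lower bounds ($A_+$):* The point $x_{\rm init}$ is interior to $\mathcal M$, and $f(x_{\rm init})\notin\operatorname{range}g(x_{\rm init})$. For every $j$, the brackets of $f,g_1,\dots,g_m$ of length at most $j$, other than $f$ itself, span the same space at $x_{\rm init}$ as the $Y_i$ with $w_i\le j$.

Suppose $\Omega$ is convex and the $g_l$ are independent. Then $A_\Sigma$ always holds, with all remaining weights equal to $2$. If the bracket spans have constant ranks and eventually fill $\mathbb R^n$, a frame adapted to them satisfies both (2) and the bracket condition in $A_+$.

For a controllable system $\dot x=Ax+Bu+c$ with $B$ injective, take the vectors $A^eb_k$, $0\le e<\nu_k$, with weights $e+1$. Since $\frac1{2j-1}\le\frac12\ln\frac j{j-1}$, this gives $\kappa\le\frac12\sum_k\ln\nu_k\le\frac m2\ln\frac nm$.

*Roadmaps:* We consider two kinds. Like the cached connections in [1], both are built without knowledge of $\mathcal M_{\rm free}$ and $\mathcal M_{\rm goal}$. For rejection sampling, this means that rejected samples are counted.

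An *exact roadmap* is a directed graph on points of $\mathcal M$, with at most one edge per ordered pair, whose edges are trajectories of (1). It is *$\delta$-complete* if it contains a feasible path of cost at most $\bar c+1$ whenever $\Pi_\delta\neq\emptyset$.

A *Markov roadmap* has a time step $\sigma$ and finitely many finite layers of nodes. Each node has a position in $\mathbb R^n$ and finitely many actions, and the root is at $x_{\rm init}$. An action consists of a control on $[0,\sigma]$ bounded by $\bar u+1$ and a distribution on the next layer. A policy may be randomized, may use the history, and may stop at any node.

A run produces positions $x_0,x_1,\dots$ and a concatenated control, whose true trajectory from $x_{\rm init}$ we call $\psi$. The run is *faithful* if $\|\psi(t)-x_{\lfloor t/\sigma\rfloor}\|\le\delta$ throughout. The roadmap is *$\delta$-valid* if both of the following hold.

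- Under every policy, the run is faithful with probability at least $9/10$.
- Whenever $\Pi_\delta\ne\emptyset$, some policy keeps its positions in $\mathcal M_{\rm free}$ and stops in $\mathcal M_{\rm goal}$ with probability at least $9/10$.

*Model of computation:* A clearance query asks whether a ball lies in $\mathcal M_{\rm free}$ or in $\mathcal M_{\rm goal}$. We charge unit cost for real arithmetic, membership in $\mathcal M$, evaluating flows of constant combinations of the $Y_i$, and inverting the well-conditioned local maps built from these flows below. For linear systems all these maps are affine.

We write $\varphi_t$ for the flow of $f$, and $F^u_{t,t'}$ for the flow of (1) from time $t$ to $t'$. The fields are cut off away from $\mathcal M$, and all local statements concern a fixed compact neighborhood of $\mathcal M$. Constants in $O(\cdot)$ may depend on $\Sigma,\mathcal M,x_{\rm init},\bar u,\bar T$, but not on $\delta$, $\varepsilon$ or the obstacles.

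## III. Small-Time Geometry in the Absence of Obstacles

The estimates in this section are standard in kind [15], [16]. We prove them in the uniform form that we need.

**Lemma III.1 (Stability).** *Let $f(t,x)$ and $g(t,x)$ be bounded and Lipschitz, and let $\gamma$ be a trajectory with control $v$. Suppose that*
$$x(t)=\gamma(0)+\int_0^t\big(f(r,x(r))+g(r,x(r))u(r)\big)dr+e(t)$$
*and that $\int(1+\|u\|+\|v\|)=O(1)$. Then*
$$\sup\|x-\gamma\|=O\Big(\sup\|e\|+\sup_t\Big\|\int_0^t(u-v)\Big\|\Big).$$

*Proof.* We have
$$x-\gamma=\int\big[f(x)-f(\gamma)+(g(x)-g(\gamma))u\big]+\int g(\gamma)(u-v)+e .$$
Integrate the second term by parts, using that $g(t,\gamma(t))$ has variation $O(1)$, and apply Grönwall's inequality. ∎

Call $\ell\in(0,1]^n$ a *scale of size $\tau$* if $\ell_1=\dots=\ell_m=\max_i\ell_i=\tau$ and
$$\ell_i\ell_j\le\ell_k\quad\text{whenever } w_k\le w_i+w_j. \tag{3}$$
Let $d_\ell$ be the Riemannian distance for which the fields $\ell_iY_i$ are orthonormal. For the scale $\ell_i=\tau^{w_i}$ we write $d^\tau$. Nearby points satisfy $d_\ell(x,y)=O(\|x-y\|/\min_i\ell_i)$. Put $E_a(z)=\exp(\sum_i z_iY_i)(a)$. This is a diffeomorphism on a fixed ball, uniformly in $a$.

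**Lemma III.2 (Boxes).** *There is $\rho>0$ such that the following hold uniformly over scales of sufficiently small size $\tau$.*

*(a) The map $\Psi_a(\zeta)=E_a(\ell_1\zeta_1,\dots,\ell_n\zeta_n)$ is $O(1)$-Lipschitz into $d_\ell$ on any fixed ball. It is $2$-bi-Lipschitz on $\{\|\zeta\|\le4\rho\}$, whose image contains the $d_\ell$-ball of radius $\rho$ about $a$. A $d_\ell$-ball of fixed radius is covered by $O(1)$ balls of any other fixed radius.*

*(b) If $\int_0^t(1+\|u\|)=O(\tau)$, then $F^u_{0,t}$ distorts $d_\ell$-lengths by a factor $O(1)$, and $d_\ell(F^u_{0,t}x,\varphi_tx)=O(\tau^{-1}\int_0^t\|u\|)$.*

*(c) A $d_\ell$-ball and a $d_{\ell'}$-ball of radii $O(1)$ intersect in Lebesgue measure $O(\prod_i\min\{\ell_i,\ell_i'\})$.*

*Proof.* By (2) and (3), the brackets $[\ell_iY_i,\ell_jY_j]$ and $[\tau f,\ell_jY_j]$ have bounded coefficients in the frame $(\ell_kY_k)$.

(a) Let $B(r)$ be the matrix of $\partial_\zeta[\Psi_a(r\zeta)]$ in this frame. The variational equation reads $B'=I+C(r)B$ with $B(0)=0$. Here $C$ holds the coefficients of $[\ell_kY_k,\sum_i\zeta_i\ell_iY_i]$, so $C=O(\|\zeta\|)$. Thus $B(1)$ is bounded on fixed balls, and $\|B(1)-I\|\le\frac12$ for $\|\zeta\|\le32\rho$ if $\rho$ is small.

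The map $\Psi_a$ is injective on this ball. A curve from $\Psi_a(\{\|\zeta\|\le4\rho\})$ needs length at least $14\rho$ to leave its image, which gives the distance bounds and the inclusion. The covering claim follows for small radii. It extends to any fixed radius by iteration, because $d_\ell$ is a length metric.

(b) In the same frame, the variational equation of (1) has coefficients $O((1+\|u\|)/\tau)$. This gives the first claim. The curve $r\mapsto\varphi_{t-r}F^u_{0,r}x$ then has speed $O(\|u\|/\tau)$, which gives the second.

(c) By covering, assume both radii are $\rho/2$. Apply (a) for both scales at a point of the intersection. ∎

The *advected coordinates* with anchor $a$ are $z^a(t,x)=E_a^{-1}(\varphi_{-t}x)$. They are constant under the drift, so (1) becomes $\dot z=S(a,t,z)u$ with $S$ smooth. Write $S_i$ for the rows of $S$, and $\tau^w\zeta=(\tau^{w_i}\zeta_i)_i$.

**Lemma III.3 (Rescaled Dynamics).** *The functions*
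$$\hat S_i(a,\tau;t,\zeta)=\tau^{1-w_i}S_i(a,\tau t,\tau^w\zeta)$$
*extend smoothly to $\tau=0$. There, $\hat S_i$ is a polynomial of weighted degree $w_i-1$, where $t$ has weight one. In particular, for $\delta\le\tau$,*
$$S_i(a,t,z)=O(\tau^{w_i-1}+\delta)\quad\text{if } |t|\le\tau \text{ and } z_k=O(\tau^{w_k}+\delta)\text{ for all }k. \tag{4}$$

*Proof.* Each $g_l$ has $d^\tau$-norm $1/\tau$. By Lemma III.2(a,b), $\hat S$ is bounded as $\tau\to0$ for $0\le t\le1$ and $\|\zeta\|\le\rho$. Hence the Taylor series of $S_i$ in $(t,z)$ has no monomial of weighted degree below $w_i-1$. Taylor's formula in $\tau$ gives the extension. For (4), move $z$ by $O(\delta)$ into a box with sides $O(\tau^{w_k})$. ∎

At $\tau=0$ the rescaled system $\dot\zeta=\hat Su$ is triangular. Its trajectories from the origin therefore stay bounded when the duration and $\int\|u\|$ are bounded. By Lemma III.1, the same holds for small $\tau$.

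## IV. An Exhaustive Markov Roadmap

Set $\sigma=\delta/C_0$ and $\eta=\varepsilon/C_0$. We choose a small constant $c_0$ first and a large constant $C_0$ afterwards. The implied constants in this section do not depend on $C_0$. For $j=2,\dots,\nu$, let
$$\tau_j=(\eta\sigma^2)^{1/(2j-1)},\qquad k_j=\lfloor c_0\tau_j/\sigma\rfloor,$$
and let $d_j$ be the metric of the scale $\ell_i=\max\{\tau_j^{w_i},\delta\}$. For $\delta$ small in terms of $\varepsilon$, we have $\delta\le\tau_j^{j-1}$ and $k_j=\Theta(\tau_j/\sigma)$. The lattice spacings are
$$h_i=\eta\sigma\quad(i\le m),\qquad h_i=(\tau_{w_i})^{w_i}\quad(i>m).$$
All of them are at most $\sigma$.

*Anchors.* For each $j$, scan the points of $\sigma\mathbb Z^n$ within $\sqrt n\sigma$ of $\mathcal M$. An unmarked point $a$ becomes an anchor and marks all grid points in $\Psi_a(\{\|\zeta\|\le\rho/16\})$. The anchors are $\rho/32$-separated in $d_j$. Hence each point is marked $O(1)$ times and the scan costs $O(\sigma^{-n})$. Assign to $x\in\mathcal M$ an anchor $a_j(x)$ that marked its nearest grid point. Then $d_j(x,a_j(x))\le\rho/4$.

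*Nodes.* There are layers $0,\dots,\lceil\bar T/\sigma\rceil$. In layer $k\ge1$, put $t_j=\sigma(1+((k-1)\bmod k_j))$. A tuple of anchors $(a_2,\dots,a_\nu)$ defines coordinates
$$Z_i(x)=z_i^{a_j}(t_j,x),\qquad j=\max\{2,w_i\}.$$
A node is such a tuple together with a position $x$ satisfying $Z(x)\in\prod_ih_i\mathbb Z$. It is *live* if $x\in\mathcal M$ and $d_j(a_j,\varphi_{-t_j}x)\le\rho$ for every $j$. The root is live. Only live nodes before the last layer have actions.

*Actions.* At a live node in layer $k$, replace $a_j$ by $a_j(x)$ for every $j$ with $k_j\mid k$. Let $Z'$ be the resulting coordinates for layer $k+1$. An action is a constant control $u$ with $\|u\|\le\bar u+1$ such that $y=F^u_{0,\sigma}x$ satisfies $Z_i'(y)\in h_i\mathbb Z$ for $i\le m$.

To obtain the next position $x'$, round each remaining coordinate $Z_i'(y)$, independently and without bias, to an adjacent multiple of $h_i$. We keep only the nodes reachable from the root. Write
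$$\mu=x'-\mathbb Ex',\qquad \Xi_k=\mu_0+\dots+\mu_{k-1}.$$

As $\delta\to0$, all anchors involved are within $o(1)$ of $x$, and every $t_j$ is $o(1)$. Thus $dZ(x)$ and $dZ'(x)$ equal $[Y_1(x)\cdots Y_n(x)]^{-1}+o(1)$. Both maps are therefore diffeomorphisms on a fixed ball about $x$, with uniform $C^2$ bounds in both directions.

**Lemma IV.1 (Size and Variance).**

*(a) Each layer has $O(\eta^{-n}\sigma^{-(n+\kappa)})$ live nodes.*

*(b) A live node before the last layer has $O(\eta^{-m})$ actions. Every $u$ with $\|u\|\le\bar u+\frac12$ is within $O(\eta)$ of one of them.*

*(c) Every action in layer $k$ satisfies $\mathbb Ex'-y=O(\sigma^2)$ and $\mathbb E\|\mu\|^2\le\omega_k$, for deterministic numbers $\omega_k$ with $\sum_k\omega_k=O(\eta\sigma^2)$.*

*Proof.* (a) Cover $\mathcal M$ by $O(\sigma^{-n})$ cubes of side $\sigma$. The level-$j$ anchors of the live nodes in one cube lie in a $d_j$-ball of radius $O(1)$. They are separated, so there are $O(1)$ tuples. Each tuple gives $O(\prod_i\sigma/h_i)$ positions in the cube. Finally,
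$$\prod_ih_i^{-1}=(\eta\sigma)^{-m}\prod_{i>m}(\eta\sigma^2)^{-w_i/(2w_i-1)}\le\eta^{-n}\sigma^{-(n+\kappa)}.$$

(b) The map $u\mapsto\sigma^{-1}(Z'_i(y))_{i\le m}$ has derivative $I+o(1)$, and the actions are the preimages of $\eta\mathbb Z^m$.

(c) The rounding error in $Z'$ has mean zero and size $O(\sigma)$. Taylor expansion of $Z'^{-1}$ gives the first claim. Moreover, $\mathbb E\|\mu\|^2$ is at most a constant times the sum of the rounding variances.

Let $w_i=j\ge2$. If $k_j\nmid k$, the anchor $a_j$ is kept and $Z_i(x)\in h_i\mathbb Z$. Since the node is live, (4) applies throughout the step, so $Z_i'(y)-Z_i(x)=O(\sigma\tau_j^{j-1})$. Rounding a number at distance $r$ from $h_i\mathbb Z$ has variance at most $h_ir$. Here that is $O(\sigma\tau_j^{2j-1})$, and there are $O(1/\sigma)$ such steps.

In each of the $O(1/\tau_j)$ steps with $k_j\mid k$, the variance is at most $h_i^2=\tau_j^{2j}$. Both contributions sum to $O(\tau_j^{2j-1})=O(\eta\sigma^2)$. ∎

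Call a run *quiet* if $\|\Xi_k\|\le\sigma$ throughout. The next result plays the role of probabilistic exhaustivity in [1].

**Theorem IV.2 (Exhaustivity).** *Assume $A_\Sigma$, and let $\delta$ be small in terms of $\varepsilon$.*

*(a) Under every policy, the run is quiet with probability $1-O(\eta)$.*

*(b) In a quiet run, $\|\psi(t)-x_{\lfloor t/\sigma\rfloor}\|=O(\sigma)$, and every node with position in $\mathcal M$ is live.*

*(c) Let $\pi\in\Pi_\delta$ have state trajectory $\gamma$ and duration $T$. There is a policy that always spends at most $c[\pi]+O(\eta)$. When its run is quiet, it reaches layer $\lfloor T/\sigma\rfloor$ and $\|x_k-\gamma(k\sigma)\|=O(\sigma)$ throughout.*

*Proof.* (a) The process $\Xi_k$ is a martingale. Apply Doob's inequality and Lemma IV.1(c).

(b) A run is a solution of (1) interrupted by the jumps $x'-y$. Their partial sums are $\Xi_k+O(\sigma)$, so Lemma III.1 gives the first claim.

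Suppose $a_j$ was chosen in layer $k'$, and let $k'<k\le k'+k_j$. Then $d_j(a_j,x_{k'})\le\rho/4$. Replacing $x_{k'}$ and $x_k$ by the corresponding points of $\psi$ costs $O(\sigma/\delta)$ in $d_j$. Lemma III.2(b) now gives
$$d_j(a_j,\varphi_{-t_j}x_k)\le\rho/4+O(c_0)+O(1/C_0),$$
where the constant in $O(c_0)$ does not depend on $c_0$. The right side is at most $\rho$ for suitable $c_0$ and $C_0$.

(c) Let $v$ be the control of $\pi$ and $\bar v_k$ its mean on step $k$. Start with $r_0=0$. Choose the action $u_k$ nearest to $\bar v_k+r_k$, and set $r_{k+1}=r_k+\bar v_k-u_k$.

By Lemma IV.1(b), $r_k=O(\eta)$. Hence $u_k-\bar v_k=O(\eta)$ and $\int_0^t(u-v)=O(\sigma)$. Jensen's inequality gives the cost bound, and Lemma III.1 gives the distance bound in a quiet run. The positions therefore stay in $\mathcal M$, and by (b) the run can continue. ∎

Taking $C_0$ large and $\varepsilon$ fixed gives a $\delta$-valid Markov roadmap with $O(\delta^{-(n+1+\kappa)})$ nodes.

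## V. The Advected Lattice Planner

The planner solves the decision process by dynamic programming and then chooses the rounding outcomes itself.

For a node at $x$, consider the ball of radius $\delta/2$ about the point of $\sigma\mathbb Z^n$ nearest to $x$. The node is *safe* if it is live and this ball lies in $\mathcal M_{\rm free}$. A safe node is a *goal node* if the ball lies in $\mathcal M_{\rm goal}$.

Put $\bar V=\bar c+2$. Set $V=\bar V$ at unsafe nodes and $V=0$ at goal nodes. At every other node $s$, set
$$V(s)=\min\Big\{\bar V,\ \min_u\big[\sigma(1+u^{\mathsf T}Ru)+\mathbb EV(s')\big]\Big\}, \tag{5}$$
where a minimum over no actions is $+\infty$.

**Algorithm 1: Advected Lattice Planner**

1. Build the roadmap forward from the root, and compute $V$ backward by (5).
2. If $V(\text{root})>\bar c+1$, report failure.
3. Set $s\leftarrow\text{root}$ and $\Xi\leftarrow0$.
4. While $s$ is not a goal node:
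   - Append to the output a minimizing action in (5).
   - Among its outcomes, choose $s'$ minimizing $V(s')+\bar V\sigma^{-2}\|\Xi+\mu(s')\|^2$.
   - Set $\Xi\leftarrow\Xi+\mu(s')$ and $s\leftarrow s'$.
5. Return the concatenated control.

**Theorem V.1 (Near-Optimality and Running Time).** *Assume $A_\Sigma$, and fix $\bar u$ and $\bar T$. Let $0<\varepsilon<1$ and $\delta\le\delta_0(\varepsilon)$. Any control returned by Algorithm 1 is bounded by $\bar u+1$, and its true trajectory is feasible. If $\Pi_\delta\ne\emptyset$, the algorithm returns a control of cost at most $c_\delta+\varepsilon$. It uses $O(\delta^{-n})$ clearance queries and*
$$O\big(\varepsilon^{-(n+m)}\,\delta^{-(n+1+\kappa)}\log(1/\delta)\big)$$
*operations in the model of Section II.*

*Proof.* Suppose $\Pi_\delta\ne\emptyset$. A quiet run of the policy in Theorem IV.2(c) passes through safe nodes to a goal node. The other runs have probability $O(\eta)$ and pay an additional penalty of at most $\bar V$. Hence $V(\text{root})\le c_\delta+O(\eta)$, and step 2 does not report failure.

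Whenever step 2 is passed, consider the quantity
$$\Phi_k=(\text{cost so far})+V(s_k)+\bar V\sigma^{-2}\Big(\|\Xi_k\|^2+\sum_{i\ge k}\omega_i\Big).$$
We have $\Phi_0=V(\text{root})+O(\eta)<\bar V$.

If $\Phi_k<\bar V$, then $\|\Xi_k\|<\sigma$ and $s_k$ is safe. Either $s_k$ is a goal node, or an action attains (5). For that action, $\mathbb E\mu=0$ and $\mathbb E\|\mu\|^2\le\omega_k$ give $\mathbb E\Phi_{k+1}\le\Phi_k$. The algorithm chooses the outcome that minimizes $\Phi_{k+1}$, so $\Phi_{k+1}\le\Phi_k$.

The resulting run is quiet, visits only safe nodes, and ends at a goal node with cost at most $\Phi_0$. By Theorem IV.2(b), its true trajectory is feasible. For large $C_0$ we also have $\Phi_0\le c_\delta+\varepsilon$.

The operation count follows from Lemma IV.1, since an action has at most $2^n$ outcomes. The logarithm pays for a dictionary of nodes. Clearance queries are cached on $\sigma\mathbb Z^n$. ∎

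**Remark V.2 (Asymptotic Optimality).** Let $\mathcal M_{\rm goal}$ be open, and let $\pi$ be a feasible trajectory of finite cost and positive clearance. Set its control to zero wherever it exceeds a large bound. This does not raise the cost, and by Lemma III.1 it moves the trajectory arbitrarily little. Thus $c_\delta\le c[\pi]$ for large $\bar u,\bar T$ and small $\delta$. If $\bar u,\bar T\to\infty$, $\varepsilon\to0$, and $\delta\to0$ sufficiently fast, the returned costs have limit superior at most the infimum over all such $\pi$.

## VI. Lower Bounds

In this section we assume $A_\Sigma$ and $A_+$. The hard instance is a thin tube around a trajectory that is random at many time scales. A small set of points must be sparse at one of these scales, and a path through it cannot follow the tube at that scale.

### A. A Random Tube

Choose a linear functional $\lambda$ with $\lambda f(x_{\rm init})=2$ and $\lambda g(x_{\rm init})=0$. Let $\mathcal N\subset\mathcal M$ be a small ball about $x_{\rm init}$ on which $f,g_1,\dots,g_m$ are independent and $\lambda(f+gu)\ge1$ for $\|u\|\le\bar u+1$. Let $\mathcal N'$ be the concentric ball of half the radius. Fix $T\le\bar T/2$ so small that trajectories from $x_{\rm init}$ with $\|u\|\le\bar u$ stay well inside $\mathcal N'$ until time $2T$.

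Fix a large integer $J$, on which constants may now depend, and a number $\Delta=\Theta(\delta)$. Put
$$H=\lfloor\Delta^{-1/J}\rfloor,\qquad\theta_q=\Delta H^{J-q},\qquad\mathcal G=\Delta\mathbb Z\cap[0,T].$$
Then $\theta_q\le H^{-q}$, $\theta_q=\Theta(H^{-q})$ and $\delta=\Theta(H^{-J})$.

The *reference control* on $[0,2T]$ is $v=v_1+\dots+v_{J-1}$. For $v_q$, divide time into blocks of length $\theta_q$, and divide each block into $K$ equal pieces. The values on all pieces are independent and uniform in the centered cube of half-width $\bar u/(J\sqrt m)$. Let $\gamma$ be the trajectory of $v$.

In the *tube problem*, $\mathcal M_{\rm free}$ is the closed $2\delta$-neighborhood of the image of $\gamma$, and $\mathcal M_{\rm goal}$ is the open $2\delta$-ball about $\gamma(2T)$. Thus $\Pi_\delta\ne\emptyset$.

We use two published facts.

- If the Lie algebra of a smooth control system has full rank at a point, then the set reachable from that point within any positive time has nonempty interior [20].
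- If $p$ is a nonzero polynomial of degree at most $k$, then $\{|p|\le\chi\|p\|\}$ has measure $O(\chi^{1/k})$ in a fixed cube. Here $\|p\|$ is the largest absolute value of a coefficient [21].

**Lemma VI.1 (Spreading).** *One can choose $K$ and $\mathcal N$, independently of $J$, so that the following holds for some $c=c(J)>0$. Let $y\in\mathcal N$, $t\le3T/2$ and $1\le q<J$. The point $F^v_{t,t+2\theta_q}y$ lies in a $d^{\theta_q}$-ball $B$ of radius $O(1)$ about $\varphi_{2\theta_q}y$. Condition on all random values except those in one block of $v_q$ inside $[t,t+2\theta_q]$. Then, for every Borel set $U$,*
$$\mathbb P\big[F^v_{t,t+2\theta_q}y\in U\big]=O\Big(H^{-c}+H^{1/(2J)}\,\theta_q^{-\tilde D}\operatorname{vol}(U\cap B)\Big).$$

*Proof.* The inclusion is Lemma III.2(b).

Consider the rescaled system at $a=x_{\rm init}$ and $\tau=0$, with time as an extra state. At the origin, a rescaled bracket of length $j$ converges to the weight-$j$ part of the original bracket. By $A_+$, the limit system has full Lie rank. Since zero control keeps $\zeta$ fixed, its reachable set at time one has nonempty interior in $\mathbb R^n$.

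Let $b$ be a control on $[0,1]$ bounded by $\bar u$, and let $\xi\in\mathbb R^{mK}$ be a step function with $K$ equal pieces. The limit endpoint under $b+\xi$ is polynomial in $\xi$, of degree at most $\nu$. As $K$ runs through the powers of two, the Zariski closures of the images form an increasing chain of irreducible varieties, which stabilizes. By density of step functions, the last variety contains the reachable set. Hence the endpoint map has rank $n$ somewhere, for some $K$.

The controls $b$ form a compact set under the distance $\sup_t\|\int_0^t(b-b')\|$. By Lemma III.1, the polynomial depends continuously on $(a,b)$. Thus one $K$ works for all $b$ and all $a$ in a closed ball about $x_{\rm init}$, and some $n\times n$ Jacobian minor always has coefficient norm bounded below. Take $\mathcal N$ strictly inside that ball.

Now apply this to the chosen block, with $\tau=\theta_q$ and with $b$ the rest of $v$. By Lemma III.3, the true rescaled endpoint map is bounded in $C^2$ and is within $O(1/H)$ of the polynomial in $C^1$. Put $\chi=H^{-1/(2J(mK+1))}$. The minor has absolute value at least $\chi$ except with probability $O(H^{-c})$.

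Cover the remaining values of $\xi$ by $O(\chi^{-mK})$ balls centered at such values, with radius a small multiple of $\chi$. On each ball, the map is injective in the $n$ selected variables and has Jacobian at least $\chi/2$. These values therefore contribute a density $O(\chi^{-mK-1})=O(H^{1/(2J)})$. Undoing the scaling multiplies the density by $O(\theta_q^{-\tilde D})$, and the flow after the block changes it by a bounded factor. ∎

The tube constrains only the shape of a path. Because of the drift, it also determines the timing.

**Lemma VI.2 (Following the Tube).** *Let $\psi$ be a trajectory from $x_{\rm init}$ with control $u$ and $\int(1+\|u\|)=O(1)$. Suppose it stays within $3\delta$ of the image of $\gamma$ and ends within $3\delta$ of $\gamma(2T)$. Then it lasts beyond $3T/2$, and on $[0,3T/2]$,*
$$\|\psi(t)-\gamma(t)\|+\Big\|\int_0^t(u-v)\Big\|=O(\delta).$$
*At least $7/8$ of the times $t\in\mathcal G$ are regular, meaning that $\int_{t-\theta}^{t+\theta}\|u\|=O(\theta)$ for all $\theta\ge\Delta$. For regular $t$, for $y\in\mathcal N$, and for $0\le t'-t=O(\theta_q)$,*
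$$d^{\theta_q}\big(F^u_{t,t'}y,\ F^v_{t,t'}y\big)=O(\delta/\theta_q). \tag{6}$$

*Proof.* Let $r(t)\in[0,2T]$ minimize $|\lambda\gamma(r)-\lambda\psi(t)|$. Since $\lambda\dot\gamma\ge1$, the curve $\gamma\circ r$ has length $O(1)$ and stays within $O(\delta)$ of $\psi$. Integration by parts shows that the integrals of a fixed smooth one-form along these two curves differ by $O(\delta)$.

Apply this to one-forms dual to $f,g_1,\dots,g_m$. It gives $t-r(t)=O(\delta)$ and $\int_0^tu-\int_0^{r(t)}v=O(\delta)$. At the final time, $r=2T-O(\delta)$. This proves the first assertions.

The count of regular times is the discrete Hardy–Littlewood maximal inequality, with $u$ extended by zero. For (6), apply Lemma III.1 to the rescaled system with anchor $y$ and $\tau=\theta_q$. There the integrals of the two controls differ by $O(\delta/\theta_q)$. Return to the original coordinates by Lemma III.2(a,b). ∎

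### B. Small Sets Cannot Follow the Reference

Put $Q=J-\nu$. Choose integers $1\le q_i\le Q$ such that
$$\ell_i(q)=H^{-w_i\min\{q,q_i\}}$$
is a scale for each $1\le q\le Q$, and call its metric $D_q$. Comparing the lengths $\ell_i$ gives
$$D_q\le D_{q+1},\qquad D_q\le d^{\theta_q},\qquad D_{q+1}\le H^\nu d^{\theta_q}. \tag{7}$$
For $q<Q$ we have $\delta/\theta_q=O(H^{-\nu-1})$, so the error in (6) is $o(1)$ in $D_{q+1}$. Let $\Gamma=\sum_iw_i(q_i-1)$.

**Lemma VI.3 (Sparse Sets).** *Let $L$ be a sufficiently large constant, depending on $J$. Let $P_t\subset\mathcal N'$, $t\in\mathcal G$, be deterministic sets with $|P_t|\le H^{\Gamma-1}$. With probability $1-o(1)$, uniformly in these sets, there is no $\mathcal T\subset\mathcal G$ of size at least $|\mathcal G|/4$ with points $y_t\in P_t$, $t\in\mathcal T$, satisfying*
$$D_{q+1}\big(y_{t'},F^v_{t,t'}y_t\big)\le1 \tag{8}$$
*whenever $t,t'\in\mathcal T$ and $t'-t=2r\theta_q$ for integers $1\le r\le L$ and $1\le q<Q$.*

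*Proof.* Put $W_q=\sum_{i:\,q_i>q}w_i$, so that $\sum_{q=1}^{Q-1}W_q=\Gamma$. Put $R_q=2(J-q)$. For $y\in P_t$, let $n_q(y)$ count the points of $P_t$ within $D_q$-distance $R_q$ of $y$. Since $n_1(y)\le H^{\Gamma-1}$ and $n_Q(y)\ge1$, some $q<Q$ satisfies
$$n_q(y)\le H^{W_q-1/J}\,n_{q+1}(y).$$
Call the least such $q$ the *type* of $y$.

In a unit $D_q$-ball, take a maximal family of type-$q$ points whose $D_{q+1}$-balls of radius $R_{q+1}$ are disjoint. These balls lie in the concentric $D_q$-ball of radius $1+R_{q+1}$. That larger ball lies within $D_q$-distance $R_q$ of each member of the family. So each of the disjoint balls holds at least a fraction $H^{-W_q+1/J}$ of its points. It follows that the type-$q$ points in the unit ball are covered by at most $H^{W_q-1/J}$ balls of $D_{q+1}$-radius $2R_{q+1}$.

Fix $q$, $t$ and $y\in P_t$, and let $t_r=t+2r\theta_q$. Call $r$ a *hit* if $F^v_{t,t_r}y$ is within $D_{q+1}$-distance one of a type-$q$ point of $P_{t_r}$. Apply Lemma VI.1 on $[t_{r-1},t_r]$. By (7) and the preceding paragraph, the hit region in $B$ is covered by $O(H^{W_q-1/J})$ balls of $D_{q+1}$-radius $O(1)$. By Lemma III.2(c), each meets $B$ in volume $O(H^{-W_q}\theta_q^{\tilde D})$.

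The conditional probability of a hit is thus $O(H^{-c'})$, where $c'=\min\{c,1/(2J)\}$. Earlier hits are determined by the conditioning. The probability of at least $L/(10J)$ hits among $r\le L$ is therefore at most
$$2^L\big(O(H^{-c'})\big)^{L/(10J)}.$$
There are $O(H^{J+\Gamma})$ choices of $(q,t,y)$. For large $L$, with probability $1-o(1)$ none has that many hits.

Suppose $\mathcal T$ exists. Some type $q$ occurs at $|\mathcal G|/(4J)$ or more of its times. All but $o(|\mathcal G|)$ points of $\mathcal G$ can be partitioned into progressions with $L$ terms and difference $2\theta_q$. One progression contains at least $L/(5J)$ of those times. Starting at the first of them, (8) gives at least $L/(10J)$ hits, a contradiction. ∎

### C. Exact Roadmaps

**Theorem VI.4 (Exact Roadmap Lower Bound).** *Assume $A_\Sigma$ and $A_+$. Every $\delta$-complete exact roadmap has at least $\delta^{-(\tilde D-\nu+1)+o(1)}$ vertices.*

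*More precisely, fix $\alpha>0$ and take $J$ large. Any exact roadmap with $N\le\delta^{-(\tilde D-\nu+1)+\alpha}$ vertices solves the tube problem at cost at most $\bar c+1$ with probability $o(1)$. The same holds for a random roadmap independent of the tube.*

*Proof.* Take $\Delta=\delta$ and $q_i=Q$ for all $i$. Write $\theta=\theta_{J-1}=\delta H$. A solution $\psi$ has bounded cost, so Lemma VI.2 applies to it.

We first exclude long edges. Fix an edge $\pi$ of duration at least $2L\theta$ and a time $t\in\mathcal G$. If $\psi$ begins this edge within $\delta$ of time $t$, then
$$\|\gamma(t+2r\theta)-\pi(2r\theta)\|=O(\delta),\qquad r=1,\dots,L.$$
Apply Lemma III.2(c) with $\ell'=(\delta,\dots,\delta)$. A Euclidean ball of radius $O(\delta)$ meets a $d^\theta$-ball of radius $O(1)$ in volume $O(\theta^{\tilde D}/H)$. By Lemma VI.1, the displayed event has probability $O(H^{-c'L})$. Take $L$ large and sum over the at most $N^2|\mathcal G|$ choices. With probability $1-o(1)$, every edge that a solution begins by time $T$ lasts less than $2L\theta$.

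On this event, at each regular time $t$, Lemma III.2(b) puts $\psi(t)$ within $d^\theta$-distance $O(1)$ of an arc $\{\varphi_rx:0\le r\le2L\theta\}$, where $x$ is a vertex. Each arc has $d^\theta$-length $O(\theta^{1-\nu})$. Since $d^\delta\le H^\nu d^\theta$, the union of these neighborhoods has a unit $d^\delta$-net $P$, independent of $v$, with
$$|P|=O(N\delta^{1-\nu}H^{n\nu}).$$
Here $\Gamma=\tilde D(J-\nu-1)$. Thus $|P|\le H^{\Gamma-1}$ for small $\delta$, provided $\alpha J>\tilde D(\nu+1)+n\nu+1$.

For regular $t$, choose $y_t\in P$ with $d^\delta(y_t,\psi(t))\le1$. Then $y_t\in\mathcal N'$ and $d^{\theta_q}(y_t,\psi(t))\le\delta/\theta_q$. For the pairs in (8), Lemma III.2(b) and (6) give
$$d^{\theta_q}\big(y_{t'},F^v_{t,t'}y_t\big)=O(\delta/\theta_q).$$
By (7), this implies (8). Lemma VI.3, with $P_t=P\cap\mathcal N'$, shows that a solution exists with probability $o(1)$. All estimates are uniform in the roadmap, so they may be averaged over a random one. ∎

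### D. Markov Roadmaps

A node of a general Markov roadmap may encode information about the past or the future of the reference. Its transitions need not be unbiased either. The main step is to recover, from faithfulness alone, corrected positions whose error over time $h$ has order $\delta\sqrt h$.

**Theorem VI.5 (Optimal Size of Markov Roadmaps).** *Assume $A_\Sigma$ and $A_+$. The least number of nodes in a $\delta$-valid Markov roadmap is $\delta^{-(n+1+\kappa)+o(1)}$.*

*Proof.* Section IV gives the upper bound. For the lower bound, fix a $\delta$-valid roadmap. Faithfulness during the first step and $\lambda\dot\psi\ge1$ force $\sigma=O(\delta)$. Let $\Delta=\Theta(\delta)$ be a multiple of $\sigma$.

*Scales.* Take
$$q_i=\min\big\{Q,\ \lfloor(J-2)/(w_i-\tfrac12)\rfloor\big\}.$$
For large $J$, we have $q_i=Q$ when $i\le m$ and $w_iq_i\ge J$ when $i>m$. For $1\le q\le Q$,
$$q\le w_i\min\{q,q_i\}\le J-2+q/2. \tag{9}$$
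Condition (3) is immediate when $q\le q_i,q_j$. Otherwise one factor is at most $H^{-J}$ and the other at most $H^{-q}$, so (3) follows from (9). Also by (9),
$$\text{a Euclidean error of at most } H\delta\sqrt{\theta_q}\ \text{ is } o(1)\text{ in }D_{q+1}. \tag{10}$$

As $J\to\infty$, we have $\Gamma/J\to m+\sum_{i>m}\frac{2w_i}{2w_i-1}=n+\kappa$. It therefore suffices to rule out a roadmap with at most $|\mathcal G|H^{\Gamma-2}$ nodes. In such a roadmap, all but $o(|\mathcal G|)$ of the layers at times in $\mathcal G$ have at most $H^{\Gamma-1}$ nodes. Call these layers *small*.

*Two processes.* In the *original process*, draw $v$ and run a policy that solves its tube problem with probability at least $9/10$. The policy can be chosen measurably among the finitely many deterministic ones. Let $s_t$ be the node at time $t$, or $\dagger$ if the run stopped earlier.

Let $\mathcal L$ be the set of lags $2r\theta_q$ in (8). Draw an independent stationary renewal process on $\Delta\mathbb Z$ whose gaps $h\in\mathcal L$ have probabilities proportional to $1/h$. For every $t\in\Delta\mathbb Z$,
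$$\mathbb P[\text{renewal at }t,\ \text{next gap }h]=\frac{\Delta}{h|\mathcal L|}. \tag{11}$$

The *spliced process* starts like the original one. At each renewal in $\mathcal G$, it draws a new reference and a fictitious history from their original conditional law given the current node. It then continues with the corresponding policy.

For every fixed set of renewals, this is a legitimate randomized policy. By induction, $s_t$ and each piece between consecutive renewals have their original laws. Given the node at a renewal, the next piece is independent of the actual past.

*Corrected positions.* Let $\psi^*$ be the true trajectory of the spliced process. Let $I_t$ indicate that this run reaches time $t$ and is faithful up to $t$. Define
$$p_t(s)=\mathbb P[I_t=1\mid\text{renewal at }t,\ s_t=s],$$
$$y_t(s)=\mathbb E[\psi^*(t)\mid\text{renewal at }t,\ s_t=s,\ I_t=1].$$
Where $y_t(s)$ is undefined, use the position of $s$. In all cases $y_t(s)$ is within $\delta$ of that position. Faithfulness fails with probability at most $1/10$ for each set of renewals, so
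$$\mathbb P\big[s_t\ne\dagger,\ p_t(s_t)<\tfrac12\big]\le\tfrac15. \tag{12}$$

For a piece from $t$ to $t+h$ with control $u$, put
$$\mu_{t,h}=F^u_{t,t+h}\,y_t(s_t)-y_{t+h}(s_{t+h}).$$
Replace this by zero if the piece stops early or if its norm exceeds $5\delta$. It is a function of the piece alone. No replacement occurs on a run that reaches $t+h$ faithfully.

Let $e_t=\psi^*(t)-y_t(s_t)$ when $I_t=1$, and $e_t=0$ otherwise. Then $\|e_t\|\le2\delta$. The flow over time $h$ has derivative $I+O(h)$. Hence $e_{t+h}=e_t+\mu_{t,h}+O(h\delta)$ when $I_{t+h}=1$. In all cases,
$$\|e_{t+h}\|^2\ge\|e_t\|^2+2\langle e_t,\mu_{t,h}\rangle+I_t\|\mu_{t,h}\|^2-O(\delta^2)\,(h+I_t-I_{t+h}).$$

Sum over consecutive renewals in $\mathcal G$ and take expectations. Given a renewal at $t$ and the node $s_t$, the vector $e_t$ has mean zero and is independent of the next gap and piece. So the inner products vanish. The terms $\|e_t\|^2$ and $I_t-I_{t+h}$ telescope, and the gaps sum to at most $T$. Thus $\mathbb E\sum I_t\|\mu_{t,h}\|^2=O(\delta^2)$.

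By (11), for every $h\in\mathcal L$ the *original* process satisfies
$$\sum_{t:\ t,\,t+h\in\mathcal G}\mathbb E\big[p_t(s_t)\|\mu_{t,h}\|^2\big]=O(|\mathcal G|\,\delta^2h). \tag{13}$$

*Conclusion.* The original run is successful and faithful with probability at least $4/5$. Its duration is then bounded, since $\lambda\dot\psi\ge1$, so Lemma VI.2 applies. By (12) and Markov's inequality, with probability at least $3/5$, at most half of the times have $s_t\neq\dagger$ and $p_t(s_t)<\frac12$. By (13), the expected number of times with $p_t(s_t)\ge\frac12$ and $\|\mu_{t,h}\|>H\delta\sqrt{\theta_q}$ for some lag $h=2r\theta_q$ is $O(|\mathcal G|/H^2)$.

Remove these two sets of times, the irregular times, and the times whose layers are not small. With probability at least $\frac25-o(1)$, the run is successful and faithful and at least $(\frac38-o(1))|\mathcal G|$ times remain. By (6), (7) and (10), the points $y_t(s_t)$ satisfy (8) on the remaining times.

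These points belong to deterministic sets of size at most $H^{\Gamma-1}$, namely the corrected positions in $\mathcal N'$ of the nodes in each small layer. This contradicts Lemma VI.3. ∎

## VII. Discussion and Conclusions

One list of weights governs linear and nonlinear drift systems under our assumptions. Exact roadmaps pay for the sum of the weights, up to the term $\nu-1$. Markov roadmaps pay exactly for the dimension of space-time plus $\kappa$, and an exactly feasible trajectory can be extracted from ours deterministically. For linear systems, the quadratic growth of the exponent in [1] is therefore a cost of exact steering, and a different planner avoids it.

The results have several limits. Clearance is measured in all state coordinates, as in [1], and the lower bounds use obstacles that constrain all of them. Obstacles that depend only on position may allow smaller exponents. The benchmark has bounded control and duration. The constants can grow rapidly with $n$ and $\bar T$, and we report no experiments.

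The lower bounds concern the two obstacle-independent roadmap models of Section II. Whether a planner that adapts its representation to the obstacles can remove $\kappa$ altogether remains open.

## References

[1] E. Schmerling, L. Janson, M. Pavone, "Optimal sampling-based motion planning under differential constraints: the drift case with linear affine dynamics," arXiv:1405.7421.

[2] E. Schmerling, L. Janson, M. Pavone, "Optimal sampling-based motion planning under differential constraints: the driftless case," arXiv:1403.2483.

[3] S. Karaman, E. Frazzoli, "Sampling-based algorithms for optimal motion planning," *Int. J. Robotics Research*, 2011.

[4] D. Webb, J. van den Berg, "Kinodynamic RRT\*: optimal motion planning for systems with linear differential constraints," arXiv:1205.5088.

[5] L. Janson, B. Ichter, M. Pavone, "Deterministic sampling-based motion planning: optimality, complexity, and performance," *Int. J. Robotics Research*, 2018.

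[6] T. Duong, C. Ramsey, Z. Kingston, W. Thomason, L. Kavraki, "Ultrafast sampling-based kinodynamic planning via differential flatness," arXiv:2603.16059.

[7] B. Donald, P. Xavier, J. Canny, J. Reif, "Kinodynamic motion planning," *J. ACM*, 1993.

[8] Y. Li, Z. Littlefield, K. Bekris, "Asymptotically optimal sampling-based kinodynamic planning," *Int. J. Robotics Research*, 2016.

[9] B. Paden, E. Frazzoli, "A generalized label correcting method for optimal kinodynamic motion planning," arXiv:1607.06966.

[10] S. Deshpande, J. How, "Dispersive forward tree search for optimal control: coverage, complexity, and computation," arXiv:2608.26314.

[11] H. Kushner, P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time*, Springer, 2001.

[12] M. Falcone, R. Ferretti, *Semi-Lagrangian Approximation Schemes for Linear and Hamilton–Jacobi Equations*, SIAM, 2014.

[13] M. Tsao, K. Solovey, M. Pavone, "Sample complexity of probabilistic roadmaps via ε-nets," arXiv:1909.06363.

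[14] G. Delimpaltadakis, G. Gleizer, "An information theory of finite abstractions and their fundamental scalability limits," arXiv:2512.03977.

[15] A. Nagel, E. Stein, S. Wainger, "Balls and metrics defined by vector fields I: basic properties," *Acta Math.*, 1985.

[16] A. Bellaïche, "The tangent space in sub-Riemannian geometry," in *Sub-Riemannian Geometry*, Birkhäuser, 1996.

[17] F. Jean, D. Prandi, "Complexity of control-affine motion planning," arXiv:1309.2571.

[18] P. Raghavan, "Probabilistic construction of deterministic algorithms: approximating packing integer programs," *J. Comput. Syst. Sci.*, 1988.

[19] M. Braverman, S. Garg, D. Woodruff, "The coin problem with applications to data streams," *FOCS*, 2020.

[20] A. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, 1974.

[21] A. Carbery, J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, 2001.
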